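# Robust Condensing for LPV-MPC with Optimal Worst-Case Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*— Robust condensing removes the dynamics from a Model Predictive Control (MPC) problem by means of a well-conditioned null-space basis. This paper determines how sparse that basis can be. Consider a model held constant over a horizon $p$, a bound $\kappa$ on the condition number of the basis, and a relative backward error $\epsilon\in[0,1]$, and let $\ell=\min\{p,1/\epsilon\}$. For fixed numbers of states and inputs, we prove that order $p+p\log\ell/\log 2\kappa$ nonzero entries are necessary for some models and sufficient for all, with no stability or controllability assumption. A doubling algorithm returns an orthonormal basis, in factored form, after $O(\log 2\ell)$ factorizations of fixed size. The blocked QR algorithm of Cimini and Bemporad can require order $\ell$ steps and $p\ell$ nonzeros. If the model may vary along the horizon, the trade-off disappears: exact bases need order $p\log p$ nonzeros in the worst case, however large $\kappa$ is. All results are in exact arithmetic.**

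***Index Terms*— Model predictive control, variable elimination, sparse null-space bases, QR decomposition, linear parameter-varying systems, lower bounds.**

## I. Introduction

A linear MPC problem is *condensed* by writing its trajectories as $z=Z\bar z+s$, where the columns of $Z$ span the null space of the dynamics constraints. The condition number of $Z$ governs the numerical quality of the resulting Quadratic Program (QP), and the sparsity of $Z$ governs the size of its data. Substituting out the states does poorly on both counts, since $Z$ is a full block triangular matrix whose condition number can grow exponentially with the horizon. A QR decomposition removes the second defect [1].

In Linear Parameter-Varying (LPV) MPC the model is frozen in prediction, but it changes between executions of the controller, so condensing takes place online. For this setting Cimini and Bemporad [2] proposed the blocked QR algorithm `QR-AMPC`. Once its iterations meet a tolerance, the remaining columns of $Z$ are shifted copies of the last one computed, and the basis becomes banded. The halting index depends on the model, which is not known in advance. This raises the question of what robustness must cost, in nonzeros and in factorizations, when every model has to be handled.

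Sparse null-space bases for MPC have been built from deadbeat feedback and related constructions [3], [4], and by adding virtual inputs [5]. Partial condensing [6] retains some states as variables. Pre-stabilization gives horizon-independent conditioning for a given stabilizable model [7], and banded approximations of pseudoinverses are controlled by singular value bounds [8]. These guarantees depend on the model. For general matrices, finding a sparsest null basis is NP-hard [9]. We are not aware of matching bounds that relate sparsity, conditioning and accuracy for dynamics constraints.

### A. Contribution

We determine the worst-case number of nonzeros in $Z$ as a function of the horizon, the condition number and the backward error, up to factors that depend only on the numbers of states and inputs. The lower bound holds for every basis, however it is computed.

The upper bound starts from orthogonal factorization on a binary tree. This device is classical: it underlies structured QR for boundary value problems [10], sparse QR with separators [11], and multiwavelets [12], and it gives $O(p\log p)$ nonzeros. We add two ingredients. The first is a multiway merge, which removes levels of the tree at a polynomial price in conditioning. The second is a convergence bound that holds for all models and allows the tree to be cut after a number of levels logarithmic in $1/\epsilon$.

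The closest lower bound we know is that of Cheon and Shader [13], by which a $p\times p$ orthogonal matrix with a full column has order $p\log p$ nonzeros. Our argument allows any condition number and inexact constraints. We also prove that the trade-off is a benefit of freezing the model, since it fails for exact bases of time-varying models.

Section II states the problem and the main result. Section III constructs the bases, Section IV proves the lower bounds, and Section V draws the consequences for MPC.

### B. Notation and definitions

We write $X'$ for the transpose, $X^*$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean or spectral norm. The number of nonzeros of $Z$ is $\operatorname{nnz}(Z)$, and $\operatorname{cond}(Z)=\sigma_{\max}(Z)/\sigma_{\min}(Z)$. For a polynomial $w(\zeta)$, $\|w\|_2$ is the Euclidean norm of its coefficients, which equals its $L^2$ norm on the unit circle, and $\|w\|_\infty$ is its maximum modulus there. Logarithms are in base 2, and $1/0=\infty$.

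## II. Problem statement

Consider the model $x_t=\mathcal Ax_{t-1}+\mathcal Bu_{t-1}$, with $n\ge1$ states and $r\ge1$ inputs, and let $m=n+r$. We call $z_t=[u_{t-1}'\ \ x_t']'\in\mathbb R^m$ the $t$-th *stage*. With $F=[-\mathcal B\ \ I_n]$ and $G=[\,0\ \ {-\mathcal A}\,]$, the dynamics read

$$Fz_1=\mathcal Ax_0,\qquad Fz_t+Gz_{t-1}=0,\quad t=2,\dots,p. \tag{1}$$

As in [2], we write (1) as $A'z=b$. Since $F$ has full row rank, $\ker A'$ has dimension $pr$. We measure errors relative to $\mu=\|[F\ \ G]\|$.

*Definition 2.1:* Let $\kappa\ge1$ and $0\le\epsilon\le1$. A matrix $Z\in\mathbb R^{pm\times pr}$ of full column rank is a *$(\kappa,\epsilon)$-basis* if $\operatorname{cond}(Z)\le\kappa$ and

$$\|A'z\|\le\epsilon\mu\|z\|\quad\text{for all } z\in\operatorname{range}Z. \tag{2}$$

Condition (2) is a backward error bound. It holds if and only if $\tilde A'Z=0$ for some $\tilde A$ with $\|\tilde A-A\|\le\epsilon\mu$. In particular, if $[E\ \ Z]$ is orthogonal and $\|ER-A\|\le\epsilon\mu$, which is the kind of reconstruction error used in [2], then $Z$ is a $(1,\epsilon)$-basis.

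Let $N(p,\kappa,\epsilon)$ be the least integer such that every model $(\mathcal A,\mathcal B)$ of the given dimensions has a $(\kappa,\epsilon)$-basis with at most that many nonzeros. Throughout, $\ell=\min\{p,1/\epsilon\}$.

*Theorem 2.1:* For all $n,r,p\ge1$, $\kappa\ge1$ and $0\le\epsilon\le1$,

$$\frac{p}{201}\Big(1+\frac{\log\ell}{\log2\kappa}\Big)\le N(p,\kappa,\epsilon)\le pm\Big(r+11n^2+40n^3\,\frac{\log(16n\ell)}{\log 2\kappa}\Big). \tag{3}$$

Hence $N=\Theta(p+p\log\ell/\log2\kappa)$ for fixed $n$ and $r$.

The two inequalities are proved in Theorems 4.1 and 3.2. For exact bases and fixed dimensions, they show that a bounded condition number costs $\Theta(p\log p)$ nonzeros. They also show that $O(p)$ nonzeros can be guaranteed if and only if $\kappa$ is allowed to grow at least like a positive power of $p$.

## III. Sparse robust condensing

For $L$ consecutive stages, define

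$$\mathcal S_L=\{w\in\mathbb R^{Lm}:\ Fw_t+Gw_{t-1}=0,\ t=2,\dots,L\},$$

and the boundary maps $\phi w=Fw_1$ and $\gamma w=Gw_L$. The space $\mathcal S_L$ has dimension $Lr+n$, and $\phi$ maps it onto $\mathbb R^n$.

*Definition 3.1:* A *segment* of length $L$ is a pair $(V,Y)$ such that:

1. the columns of $[V\ \ Y]$ are a basis of $\mathcal S_L$, with $V'V=I$ and $V'Y=0$;
2. $\phi Y=\gamma Y=0$;
3. $V$ has $k\le2n$ columns.

We set $F_V=\phi V$ and $G_V=\gamma V$.

The matrix $F_V$ has full row rank, so $k\ge n$. The columns of $Y$, padded with zeros, belong to $\ker A'$ wherever the segment is placed. To each column of $Y$, and later of $Z$, we attach a *window*, an interval of stages outside which the column vanishes. The *overlap* $\nu$ is the largest number of windows that share a stage, so that $\operatorname{nnz}(Z)\le pm\nu$.

A segment of length one comes from the QR decomposition of $[F'\ \ G']$. The first $\min\{m,2n\}$ columns of the orthogonal factor form $V$, and the others, at most $r$, form $Y$.

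Now place $c$ segments $(V_i,Y_i)$ side by side, with widths $k_i$ and boundary matrices $F_i,G_i$. The concatenation $w$ of the vectors $V_i\eta_i+Y_i\upsilon_i$ satisfies the dynamics across the junctions if and only if

$$F_i\eta_i+G_{i-1}\eta_{i-1}=0,\qquad i=2,\dots,c. \tag{4}$$

Moreover, $\phi w=F_1\eta_1$ and $\gamma w=G_c\eta_c$. The solutions of (4) form a space of dimension $\sum_ik_i-(c-1)n$.

For $c=2$, a *merge* is the QR decomposition, of size at most $4n\times3n$,

$$\begin{bmatrix}G_1'&F_1'&0\\F_2'&0&G_2'\end{bmatrix}=\begin{bmatrix}U_0&U_1&U_2\end{bmatrix}\begin{bmatrix}R_0&*&*\\0&F_V'&G_V'\\0&0&0\end{bmatrix}, \tag{5}$$

where $U_0$ has $n$ columns and $U_1$ has $\min\{2n,k_1+k_2-n\}$ columns. The first block column on the left has full rank, so $[U_1\ \ U_2]$ spans the solutions of (4). With $\bar V=\operatorname{diag}(V_1,V_2)$, the pair

$$V=\bar VU_1,\qquad Y=[\,\operatorname{diag}(Y_1,Y_2)\ \ \ \bar VU_2\,]$$

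is therefore a segment. Its at most $n$ new columns in $Y$ are orthonormal and orthogonal to the old ones. No rank decision is needed.

*Lemma 3.1:* For every $L\ge1$, at most $2\lfloor\log L\rfloor$ merges produce a segment of length $L$ with $Y'Y=I$ and overlap at most $r+n(1+\lfloor\log L\rfloor)$.

*Proof:* See Appendix A. ■

For identical segments, system (4) is again time-invariant. Many of them can then be merged at once, with an increase in overlap that does not depend on their number.

*Lemma 3.2:* Consider a segment whose $Y$ has all singular values in $[\sigma,1]$. Any number $c\ge2$ of adjacent copies can be merged into a segment whose $Y$ has all singular values in $[\min\{\sigma,(4c)^{-n}\},1]$, and whose overlap is larger by at most $2n(n+1)$.

*Proof:* See Appendix B. ■

*Lemma 3.3:* For all $L\ge1$ and $\kappa\ge1$ there is a segment of length $L$ whose $Y$ has all singular values in $[1/\kappa,1]$, with overlap at most $r+5n^2+20n^3\log L/\log2\kappa$.

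*Proof:* See Appendix C. ■

A segment of length $p$ is *closed* by setting $Z=[Y\ \ VU]$, where $U$ is an orthonormal basis of $\ker F_V$. This gives an exact basis of $\ker A'$ and adds at most $n$ to the overlap.

*Remark 3.1:* Applying Lemma 3.2 once, with $c=p$, shows that every model has an exact basis with at most $r+2n^2+3n$ nonzeros per row and condition number at most $(4p)^n$. This includes unstable and uncontrollable models.

### A. Uniform convergence

The matrix $F_VG_V'$ measures the coupling between the two ends of a segment. We bound it using two published results.

- *Matrix Fejér–Riesz theorem* [14]. Let $\Theta$ be an $n\times n$ trigonometric polynomial of degree at most one, positive semidefinite on the unit circle, with $\det\Theta\not\equiv0$. Then $\Theta=\Phi^*\Phi$ on the circle, for some $\Phi(\zeta)=\Phi_0+\zeta\Phi_1$ that is invertible for $|\zeta|<1$.
- *Halász's polynomials* [15]. For every $d\ge1$ there is a polynomial $\psi$ of degree at most $d$ with $\psi(0)=1$, $\psi(1)=0$ and $\|\psi\|_\infty\le\exp(2/d)$.

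Multiplying rotated copies of $\psi$ to prescribe several zeros is a known device, see [16].

*Theorem 3.1:* For every model and every segment of length $L$,

$$\|F_VG_V'\|\le 16n^2\mu^2/L. \tag{6}$$

*Proof:* Let $P$ be the orthogonal projector onto $\mathcal S_L$. By Definition 3.1, $F_VG_V'=\phi P\gamma'$. Add two stages, numbered $0$ and $L+1$. For $t=1,\dots,L+1$, let $a_t$ be the block column with $G'$ at stage $t-1$, $F'$ at stage $t$, and zeros elsewhere. Then $\Pi=\operatorname{diag}(I_m,P,I_m)$ projects onto the orthogonal complement of the columns of $a_2,\dots,a_L$, and

$$F_VG_V'=a_1'\Pi a_{L+1}.$$

Since $\|a_t\|=\mu$, (6) holds for $L\le16n^2$. Assume $L>16n^2$, and put $d=\lfloor L/(2n)\rfloor$.

The pencil $G'+\zeta F'$ has full column rank for all but finitely many $\zeta$. Hence $(G'+\zeta F')^*(G'+\zeta F')=\Phi^*\Phi$ on the circle. Here $\Phi=\Phi_0(I-\zeta M)$, and the eigenvalues $\lambda_1,\dots,\lambda_n$ of $M$ lie in the closed unit disc. For $y(\zeta)=\sum_{t=0}^{L-1}y_t\zeta^t$,

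$$\Big\|\sum_ta_{t+1}y_t\Big\|=\|(G'+\zeta F')y\|_2=\|\Phi y\|_2\ge\|\Phi_0y_0\|. \tag{7}$$

Fix a real unit vector $v$. The vector $\Pi a_1v$ is a sum of this form with $y_0=v$, so

$$\|\Phi_0v\|\le\|\Pi a_1v\|\le\mu. \tag{8}$$

Now choose

$$g(\zeta)=\prod_{i=1}^n\psi(\lambda_i\zeta),\qquad y(\zeta)=g(\zeta)(I-\zeta M)^{-1}v.$$

The quotient $g/\det(I-\zeta M)$ is a polynomial of degree at most $n(d-1)$. Thus $y$ is a polynomial of degree at most $nd-1$, with $y_0=v$. Moreover $\Phi y=g\,\Phi_0v$, and $\|g\|_\infty\le\exp(2n/d)$ by the maximum principle.

Let $f_1$ be the real part of $\sum_ta_{t+1}y_t$. It is supported on stages $0,\dots,nd$, and $\Pi f_1=\Pi a_1v$. By (7) and (8), $\|f_1\|\le\exp(2n/d)\|\Pi f_1\|$. Therefore

$$\|f_1-\Pi f_1\|^2\le\big(\exp(4n/d)-1\big)\mu^2. \tag{9}$$

Reversing time exchanges $F$ and $G$, and the pencil keeps its generic rank. So for any real unit vector $w$ there is also a vector $f_2$, supported on stages $L+1-nd,\dots,L+1$, that satisfies $\Pi f_2=\Pi a_{L+1}w$ and the bound (9). Since $2nd\le L$, the two supports are disjoint and $f_1'f_2=0$. It follows that

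$$|v'F_VG_V'w|=|(\Pi f_1)'\Pi f_2|=|(f_1-\Pi f_1)'(f_2-\Pi f_2)|\le\big(\exp(4n/d)-1\big)\mu^2.$$

Finally, $d\ge7L/(16n)$ gives $4n/d\le64n^2/(7L)<1$. Since $\exp(x)-1\le7x/4$ on $[0,1]$, we obtain (6). ■

*Remark 3.2:* The rate $1/L$ is attained: for $n=r=1$, $\mathcal A=1$ and $\mathcal B=0$, one has $F_VG_V'=-1/L$. For $L=2^j$, $F_VG_V'$ is the off-diagonal block after $j$ steps of cyclic reduction on the block Toeplitz part of $A'A$. Linear convergence with ratio $1/2$ in critical cases is known for such iterations [17], [18], as an asymptotic statement about a fixed problem. Bound (6) holds at every step, and its constant depends only on the dimension and the scale.

Weak coupling allows the coordinates of a segment to be divided between its two ends.

*Lemma 3.4:* Suppose $\|F_VG_V'\|\le\delta$. Let $P^+$ be the spectral projector of $F_V'F_V-G_V'G_V$ for its positive eigenvalues, and let $P^-=I-P^+$. Then $\|F_VP^-\|\le\sqrt\delta$ and $\|G_VP^+\|\le\sqrt\delta$.

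*Proof:* See Appendix D. ■

### B. Doubling algorithm

Let $J=\lceil2\log(8n/\epsilon)\rceil$, with $J=\infty$ for $\epsilon=0$, and let $\bar J=\min\{J,\lfloor\log p\rfloor\}$. Algorithm 1 summarizes the orthonormal case.

---

**Algorithm 1** Robust condensing by doubling

**Input:** $\mathcal A$, $\mathcal B$, $p$, $\epsilon$.

1. Compute the segment $\Sigma_0$ of length one.
2. For $j=1,\dots,\bar J$, merge two copies of $\Sigma_{j-1}$ into $\Sigma_j$ by (5).
3. If $p<2^{J+1}$, assemble a segment of length $p$ from the $\Sigma_j$ as in Lemma 3.1, close it, and stop.
4. Otherwise write $p=q2^J+p_0$ with $0\le p_0<2^J$, and assemble a segment of length $2^J+p_0$.
5. Join $q-1$ copies of $\Sigma_J$ and this last segment by solving (10) below.

**Output:** A $(1,\epsilon)$-basis $Z$, represented by its small orthogonal factors.

---

*Theorem 3.2:* Every model has a $(\kappa,\epsilon)$-basis with overlap at most

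$$r+11n^2+40n^3\log(16n\ell)/\log2\kappa.$$

Algorithm 1 returns a $(1,\epsilon)$-basis with overlap at most $r+n(\bar J+7)$. It uses at most $2\bar J$ merges and $O(1)$ other decompositions of size $O(m)$, and $\bar J\le2\log(16n\ell)$.

*Proof:* We use the segments of Lemma 3.3 for the first claim and those of Lemma 3.1 for the second. If $p<2^{J+1}$, we close a segment of length $p$.

Otherwise, cover the horizon by $q$ segments with the lengths in Step 5. Each has length at least $64n^2/\epsilon^2$, so Lemma 3.4 applies with $\delta=\epsilon^2\mu^2/4$, by (6). Replace the junction conditions by

$$F_iP_i^+\eta_i+G_{i-1}P_{i-1}^-\eta_{i-1}=0,\qquad i=1,\dots,q, \tag{10}$$

where the second term is absent for $i=1$.

Equation $i$ involves only $P_{i-1}^-\eta_{i-1}$ and $P_i^+\eta_i$. These components occur in no other equation, and $P_q^-\eta_q$ is free. Hence the solution space has an orthonormal basis in which each vector involves at most two adjacent segments, and each segment is involved in at most $6n$ vectors. Its dimension is at least $\sum_ik_i-qn$.

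Keep exactly $\sum_ik_i-qn$ of these vectors, multiply them by $\operatorname{diag}(V_1,\dots,V_q)$, and append $\operatorname{diag}(Y_1,\dots,Y_q)$. If $L_i$ is the length of segment $i$, the resulting matrix $Z$ has

$$\sum_i(L_ir+n-k_i)+\sum_ik_i-qn=pr$$

columns. The two groups of columns are mutually orthogonal, so the singular values of $Z$ lie in $[1/\kappa,1]$.

Let $z\in\operatorname{range}Z$ have pieces $V_i\eta_i+Y_i\upsilon_i$, so that $\|\eta\|\le\|z\|$. The residual $A'z$ vanishes except at the first stage of each segment. There, by (10), it equals $F_iP_i^-\eta_i+G_{i-1}P_{i-1}^+\eta_{i-1}$. Lemma 3.4 gives

$$\|A'z\|\le2\sqrt\delta\,\|\eta\|\le\epsilon\mu\|z\|.$$

In both cases every segment has length at most $\min\{p,2^{J+1}\}\le(16n\ell)^2$, and closing or joining adds at most $6n$ to the overlap. The overlap bounds and the number of merges follow from Lemmas 3.1 and 3.3. Step 5 involves only two distinct segments and at most three distinct equations (10), so it needs $O(1)$ decompositions. ■

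*Remark 3.3:* The factored form costs $O(m^3+n^3\bar J)$ operations, counting a symmetric eigendecomposition as cubic. For $\epsilon>0$, this is bounded independently of both the horizon and the model. Writing out the distinct columns of $Z$ costs a further $O(2^{\bar J}mn^2)$ operations, and the other columns are copies. We make no claim on the running time of the multiway merge.

## IV. Lower bounds

### A. Models that are constant in prediction

The worst case is already attained, up to constants, by an integrator with small gain. Its state varies on many time scales, and a column of the basis can serve only $O(\log2\kappa)$ of them at the cost of its support.

*Theorem 4.1:* For all $n,r,p\ge1$ and $0\le\epsilon\le1$, there is a model with $\|\mathcal A\|,\|\mathcal B\|\le1$ for which, for every $\kappa\ge1$, every $(\kappa,\epsilon)$-basis satisfies

$$\operatorname{nnz}(Z)\ge\max\Big\{p,\ \frac{p\log\ell}{200\log2\kappa}\Big\}.$$

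This implies the left inequality in (3).

*Proof:* Full column rank gives $\operatorname{nnz}(Z)\ge p$, which settles the case $\ell<729$. Otherwise let $\beta=\ell^{-1/3}\le1/9$. Let the $(1,1)$ entries of $\mathcal A$ and $\mathcal B$ be $1$ and $\beta$, and let all other entries vanish. Then $\mu\le\sqrt3$, $\sigma_{\min}(A)\ge\beta$, $\epsilon\le\beta^3$ and $p\ge\beta^{-3}$.

Scale $Z$ so that $\|Z\|=1$. Let $2\beta\,\xi_j(t)$ be the first state of column $j$ at stage $t$, and set $\xi_j(0)=0$. By (2), the increments of that state have norm at most $\beta+\epsilon\mu\le2\beta$. Hence

$$\sum_{t=1}^p|\xi_j(t)-\xi_j(t-1)|^2\le1\quad\text{for every }j. \tag{11}$$

We claim that, with $\Lambda=48\kappa^2$,

$$\sum_j|\xi_j(t+\tau)-\xi_j(t)|^2\ge\tau/\Lambda \tag{12}$$

for all integers $1\le\tau\le1/\beta$ and $1\le t\le p-2\tau$.

Let $P_0$ and $P_Z$ be the orthogonal projectors onto $\ker A'$ and $\operatorname{range}Z$. A unit vector in $\operatorname{range}Z$ lies within $\epsilon\mu/\sigma_{\min}(A)\le\sqrt3\beta^2$ of $\ker A'$. The two spaces have equal dimension, so $\|P_Z-P_0\|\le\sqrt3\beta^2$.

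Let $h$ be the vector such that $h'z$ is the first state at stage $t+\tau$ minus the first state at stage $t$. Consider the trajectory $w\in\ker A'$ whose first state rises from $0$ at stage $t$ to $\tau$ at stage $t+\tau$, and returns to $0$ at stage $t+2\tau$, with slopes $\pm1$. It satisfies

$$h'w=\tau,\qquad\|w\|^2\le2\tau/\beta^2+\tau^3\le3\tau/\beta^2.$$

Thus $\|P_0h\|\ge\beta\sqrt{\tau/3}$. Since $\|h\|=\sqrt2$ and $\beta\le1/9$,

$$\|Z'h\|\ge\frac{\|P_Zh\|}{\kappa}\ge\frac{\beta\sqrt{\tau/3}-\sqrt6\beta^2}{\kappa}\ge\frac{\beta\sqrt{\tau/3}}{2\kappa}.$$

Squaring and dividing by $4\beta^2$ proves (12).

Define the contribution of column $j$ to the scale $\tau$ as

$$c_j(\tau)=\sum_{t=1}^{p-2\tau}\min\Big\{1,\ \frac\Lambda\tau\,|\xi_j(t+\tau)-\xi_j(t)|^2\Big\}.$$

By (12), $\sum_jc_j(\tau)\ge p-2\tau\ge p/2$. On the other hand, if $\xi_j$ has $\omega_j$ nonzeros, then

$$c_j(\tau)\le\min\{2\omega_j,\ \Lambda\tau,\ 4\Lambda\omega_j^2/\tau\}. \tag{13}$$

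The first bound counts the nonzero terms. The second follows from (11), which gives $\sum_t|\xi_j(t+\tau)-\xi_j(t)|^2\le\tau^2$. For the third, note that each maximal run of nonzeros of $\xi_j$ has length at most $\omega_j$ and is preceded by a zero. On that run, $\xi_j$ is the cumulative sum of its increments, and this operation has norm at most $\omega_j$. Hence $\|\xi_j\|\le\omega_j$ by (11), and the sum of squared differences is at most $4\omega_j^2$.

Sum (13) over $\tau=1,2,4,\dots$, up to $1/\beta$. The scales $\tau\le\omega_j/\Lambda$ contribute at most $2\omega_j$ in total, and so do the scales $\tau\ge4\Lambda\omega_j$. At most $2\log\Lambda+3$ scales remain, each contributing at most $2\omega_j$. Therefore

$$\sum_\tau c_j(\tau)\le(4\log\Lambda+10)\,\omega_j\le33\,\omega_j\log2\kappa.$$

There are at least $\frac13\log\ell$ scales. Summing over $j$ gives $33\log(2\kappa)\sum_j\omega_j\ge\frac p6\log\ell$, which proves the theorem. ■

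*Remark 4.1:* Fix $p$, $\kappa$ and $\epsilon$. Matrices with $\|Z\|=1$ and $\sigma_{\min}(Z)\ge1/\kappa$ form a compact set, and both (2) and an upper bound on $\operatorname{nnz}(Z)$ are closed conditions. The lower bound therefore persists on a neighborhood of the model above. In particular, it holds for some controllable and asymptotically stable models.

### B. Time-varying models

Definition 2.1 with $\epsilon=0$ also applies when $\mathcal A$ and $\mathcal B$ depend on the stage. In that case, accepting a larger condition number no longer reduces the worst-case order of sparsity.

*Theorem 4.2:* Let $p\ge2$ and $h=\lfloor\log p\rfloor$. Every time-varying model has a $(1,0)$-basis with at most $pm(r+n(h+2))$ nonzeros. Conversely, for every $\kappa\ge1$ there is a time-varying model, with matrices of norm at most one, for which every $(\kappa,0)$-basis has at least $h2^{h-1}\ge ph/4$ nonzeros.

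*Proof:* The proof of Lemma 3.1 uses time invariance only to avoid repeating merges. This gives the first claim.

For the second, put $\theta=1/(2\kappa pr)$ and $\delta=\theta/(4p)$. For $2\le t\le2^h$, let $v(t)$ be the exponent of $2$ in $t-1$, and set $\beta_t=\delta^{h-v(t)}$. Set $\beta_t=\delta$ at all other stages. Take the model of Theorem 4.1 with gain $\beta_t$ at stage $t$, and scale $Z$ so that $\|Z\|=1$.

For any vector in $\ker A'$, the norm of the states is at most $p\delta\le1$ times the norm of the inputs. The input rows of $Z$ thus form a square matrix with singular values at least $1/(2\kappa)$. The same bound holds for its $p\times pr$ submatrix corresponding to the first input.

Deleting from this submatrix the entries of modulus less than $\theta$ changes it by less than $1/(2\kappa)$ in norm, so its rank remains $p$. Expanding a nonzero $p\times p$ minor, we find distinct columns $j(1),\dots,j(p)$ such that the first input of column $j(t)$ has modulus at least $\theta$ at stage $t$.

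Fix $2\le t\le2^h$, and write $v=v(t)$. The first state of column $j(t)$ has modulus at least $\theta\beta_t/2$ at stage $t-1$ or at stage $t$. Consider the intervals $[t-2^v,t-1]$ and $[t,t+2^v-1]$. Every step between consecutive stages of either interval has gain at most $\delta\beta_t$. So the state varies by at most $p\delta\beta_t=\theta\beta_t/4$ within each interval, and it is nonzero throughout one of them. Column $j(t)$ therefore has at least $2^{v(t)}$ nonzeros, and

$$\operatorname{nnz}(Z)\ge\sum_{t=2}^{2^h}2^{v(t)}=h2^{h-1}.\qquad ■$$

## V. Implications for Model Predictive Control

### A. QP formulation

Consider a QP whose Hessian $H$ is block tridiagonal in the stages, and whose inequalities $Cz\le g$ each involve at most two adjacent stages. This covers penalties and bounds on inputs, input rates and outputs.

*Corollary 5.1:* If $Z$ is a $(\kappa,\epsilon)$-basis with overlap $\nu$, then $\operatorname{nnz}(Z'HZ)\le8pr\nu$, and each row of $CZ$ has at most $2\nu$ nonzeros. If $H$ is positive definite, then $\operatorname{cond}(Z'HZ)\le\kappa^2\operatorname{cond}(H)$.

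*Proof:* Two columns interact through $H$ only if their windows meet or are adjacent. If the shorter window is $[t_1,t_2]$, the other must contain one of $t_1-1$, $t_1$, $t_2$, $t_2+1$. Each column thus interacts with at most $4\nu$ columns whose windows are at least as long. This proves the first claim, and the other two are immediate. ■

For $\ell\ge729$, the proof of Theorem 4.1 counts only nonzeros in the rows of the first state. If that state is bounded at every stage, these rows appear in $CZ$. For fixed dimensions and $O(p)$ inequalities, the order in Theorem 2.1 is then also the worst-case order of the number of nonzeros in the condensed QP.

The offset of minimum norm is $s=VF_V'(F_VF_V')^{-1}\mathcal Ax_0$, where $(V,Y)$ is a segment of length $p$. It vanishes when $b=0$, as in the linearization discussed in [2, Sec. IV-A]. Otherwise this formula needs $O(\log p)$ merges, and the horizon-independent bound of Remark 3.3 covers only $Z$.

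### B. Comparison with `QR-AMPC`

*Example 5.1:* Let $n=r=1$, $\mathcal A=1$ and $\mathcal B=\beta=2\epsilon_c$, where $0<\epsilon_c\le1/2$ is the tolerance of `QR-AMPC`. Here $\sqrt2\le\mu\le\sqrt3$, so absolute and relative tolerances are comparable.

Write the squared diagonal entries of the triangular factor as $R_{i,i}^2=1+\pi_i$. The Cholesky recursion for $A'A$ gives

$$\pi_0=0,\qquad\pi_{i+1}=\beta^2+\frac{\pi_i}{1+\pi_i},$$

so $\pi_i\le i\beta^2$. By [2, Eqs. (30), (45)], the square of the quantity tested after step $i$ is

$$\pi_{i+1}-\pi_i=\frac{\beta^2}{\prod_{j=1}^i(1+\pi_j)(1+\pi_{j-1})}\ge\beta^2\exp(-i^2\beta^2).$$

This exceeds $\epsilon_c^2$ for all $i\le1/(2\epsilon_c)$. The algorithm therefore performs at least $\min\{p,1/(2\epsilon_c)\}$ steps.

The column of $Z$ produced at step $i$ is a trajectory on $i$ stages that has minimum norm given its first input. For $i\ge2$, its states satisfy $x_{i-1}=(1+\beta^2)x_i$, and $x_{t-1}=(2+\beta^2)x_t-x_{t+1}$ for $1<t<i$. So none of them vanishes. The columns appended after halting are shifts of the last one computed. Hence $Z$ has $\Omega(p\min\{p,1/\epsilon_c\})$ nonzeros.

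On this example, Algorithm 1 replaces the factor $\min\{p,1/\epsilon_c\}$ by its logarithm, both in the number of factorizations and in the number of nonzeros. By Theorem 4.1, the worst-case order of the latter cannot be improved. This is a worst-case comparison, and `QR-AMPC` may be faster on models for which it halts quickly.

## VI. Conclusions

For fixed numbers of states and inputs, robust condensing of a model that is constant in prediction requires $\Theta(p+p\log\ell/\log2\kappa)$ nonzeros in the worst case. In the orthonormal case this order is attained by a doubling algorithm whose number of factorizations is logarithmic in $\ell$ for every model. For exact bases of time-varying models, the worst-case order is $p\log p$ for every bound on the condition number.

The bounds concern the explicit entries of $Z$, which are what a general-purpose QP solver receives. They do not restrict factored representations. The dependence on $n$ and $r$ in (3) is not matched, and for $\epsilon>0$ the guarantee is a backward error, not a closed-loop property. Finite-precision behavior and execution times remain to be studied.

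## Appendix

### A. Proof of Lemma 3.1

Let $h=\lfloor\log L\rfloor$. With $h$ merges we obtain segments of lengths $2^j$, $j=0,\dots,h$, with overlaps at most $r+nj$. Merge those that occur in the binary expansion of $L$, starting from the shortest. This takes at most $h$ further merges. By induction, the segment accumulated from the digits up to $j$ has overlap at most $r+n(j+1)$. Every merge preserves $Y'Y=I$.

### B. Proof of Lemma 3.2

Let $\rho=k-n\le n$, and let $\mathcal K$ be the solution space of (4), which has dimension $c\rho+n$. We construct a sparse matrix $T$ whose columns lie in $\mathcal K$ and satisfy $F_V\eta_1=G_V\eta_c=0$. If $\rho=0$ or $c\le n$, we let $T$ be empty.

Otherwise, among the $n\times n$ minors of $F_V+\zeta G_V$, let $\Delta(\zeta)$ have the largest norm $\|\cdot\|_\infty$. It is nonzero because $F_V$ has full row rank. Permute the columns so that the pencil is $[M_1\ \ M_2]$ with $\det M_1=\Delta$, and set

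$$D(\zeta)=\frac1{\sqrt{1+n^2}\,\|\Delta\|_\infty}\begin{bmatrix}-\operatorname{adj}(M_1)M_2\\ \Delta I_\rho\end{bmatrix}.$$

Undoing the permutation, we have $(F_V+\zeta G_V)D=0$. By Cramer's rule, the $n\rho$ entries of $\operatorname{adj}(M_1)M_2$ are minors of the pencil, up to sign. So $D$ has degree at most $n$, and $\|D(\zeta)\|\le1$ on the unit circle.

Let $T$ map a polynomial vector $w$ of degree less than $c-n$ to the coefficients of $Dw=\sum_{i=1}^c\eta_i\zeta^{i-1}$. The identity $(F_V+\zeta G_V)Dw=0$ is exactly (4) together with $F_V\eta_1=G_V\eta_c=0$. Moreover $\|T\|\le1$. Each column of $T$ involves at most $n+1$ consecutive copies, and each copy is involved in at most $\rho(n+1)$ columns.

To bound $T$ from below, let $f=(\zeta-\alpha)y$, where $y$ has at most $c$ coefficients and $\alpha\in\mathbb C$. Then

$$y_i=\sum_{j=0}^{c-1}\alpha^jf_{i+1+j}\quad\text{if }|\alpha|\le1,\qquad y_i=-\sum_{j=0}^{i}\alpha^{-j-1}f_{i-j}\quad\text{if }|\alpha|>1.$$

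The triangle inequality gives

$$\|f\|_2\ge\frac{\max\{1,|\alpha|\}}{c}\,\|y\|_2\ge\frac{1+|\alpha|}{2c}\,\|y\|_2.$$

Write $\Delta=\alpha_0\prod_i(\zeta-\alpha_i)$, with at most $n$ factors, and apply this bound to each factor in turn. Since $\|\Delta\|_\infty\le|\alpha_0|\prod_i(1+|\alpha_i|)$, we get $\|\Delta w\|_2\ge(2c)^{-n}\|\Delta\|_\infty\|w\|_2$. As $\sqrt{1+n^2}\le2^n$, it follows that $\sigma_{\min}(T)\ge(4c)^{-n}$.

In all cases, the orthogonal complement of $\operatorname{range}T$ in $\mathcal K$ has dimension at most $n\rho+n\le n(n+1)$. Let $W$ be an orthonormal basis of it, and let $\bar V=\operatorname{diag}(V,\dots,V)$. Take a QR decomposition of $[(\phi\bar VW)'\ \ (\gamma\bar VW)']$. Split its orthogonal factor as $[U_1\ \ U_2]$, where $U_1$ consists of the first $2n$ columns, or of all columns if there are fewer. The pair

$$\big(\bar VWU_1,\ \ [\,\operatorname{diag}(Y,\dots,Y)\ \ \ \bar VT\ \ \ \bar VWU_2\,]\big)$$

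is a segment. The three blocks of its second matrix are mutually orthogonal, which gives the bound on the singular values. The last two blocks add at most $2n(n+1)$ to the overlap.

### C. Proof of Lemma 3.3

If $\kappa<8^n$, then $\log2\kappa\le4n$, and Lemma 3.1 gives the result.

Otherwise let $K=\lfloor\kappa^{1/n}/4\rfloor\ge2$. Then $(4K)^n\le\kappa\le(8K)^n$, so $\log2\kappa\le5n\log K$. Put $\chi=2n(n+1)$, and expand $L=\sum_{j=0}^hc_jK^j$ in base $K$, with $h\le\log L/\log K$.

Lemma 3.2 yields segments of length $K^j$ with overlap at most $r+\chi j$. For $c_j>0$, it then yields segments of length $c_jK^j$ with overlap at most $r+\chi(j+1)$. All singular values of their matrices $Y$ lie in $[1/\kappa,1]$.

Combine these segments by (5), starting from the shortest. This preserves the bounds on the singular values. Since $n\le\chi$, induction shows that the segment accumulated from the digits up to $j$ has overlap at most $r+\chi(j+1)+n$. The claim follows from $\chi\le4n^2$ and $h\le5n\log L/\log2\kappa$.

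### D. Proof of Lemma 3.4

Suppose $\lambda=\|F_VP^-\|^2>0$, and take a unit vector $v=P^-v$ with $P^-F_V'F_Vv=\lambda v$. Since $P^+$ commutes with $F_V'F_V-G_V'G_V$, the vectors $P^+F_V'F_Vv$ and $P^+G_V'G_Vv$ coincide. Call this vector $w$. Splitting an inner product along $P^-$ and $P^+$ gives

$$\lambda\|G_Vv\|^2+\|w\|^2=(G_V'G_Vv)'(F_V'F_Vv)\le\delta\,\|G_Vv\|\,\|F_Vv\|.$$

Because $v$ lies in the range of $P^-$, we have $0<\|F_Vv\|\le\|G_Vv\|$. Hence $\lambda\le\delta$. Exchanging $F_V$ with $G_V$, and $P^-$ with $P^+$, proves the second bound.
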